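# How Many Calls Does It Take to Answer a Query on Path Views with Binding Patterns?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Web services can be modeled as path views with binding patterns. Romero, Preda, Amarilli and Suchanek showed how to decide in polynomial time whether an atomic query has an equivalent plan over such views under unary inclusion dependencies. We ask how many calls a deterministic adaptive client needs to obtain the answer, in the worst case over databases with $N$ facts. If the views have no existential variables, constantly many calls suffice exactly when an equivalent plan exists. With existential variables, the optimal number of calls can be $\Theta(N^{p/d})$ for every rational $0<p/d\le 1$. When the dependencies may be cyclic, it is undecidable whether constantly many calls suffice. This holds even if every view has at most two outputs and an equivalent plan with five steps is given.

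## 1 Introduction

This paper is about the cost of querying a database through views with binding patterns [11]. Such a view is a function: it takes a value and returns all tuples that match it. To answer a query, one composes the functions into a plan. For path functions, atomic queries and unary inclusion dependencies, Romero et al. [12] decide in PTIME whether some plan is equivalent to the query. They also point out that providers limit the rate of calls. However, the length of a plan does not tell us how many calls it makes, because each step runs on every value returned by the step before it.

Consider the music service of [12], where we want the singers of a song. The plan calls *getAlbum* on the song, and then *getAlbumDetails* on the resulting albums. If the song is on a thousand albums, the second step makes a thousand calls. Yet any one album would do, so two calls are enough.

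Now replace *getAlbum* by two functions. The first returns the record labels that released an album containing the song, without naming the album. The second returns all albums of a label. There is still an equivalent plan, but we no longer know which albums contain the song. If the song has no singer in the database, we must try every album of the label to be sure.

This suggests a dichotomy between a constant and a linear number of calls, which a variant of the algorithm of [12] might decide. We show that there is no such dichotomy and no such algorithm. Every rational exponent between 0 and 1 occurs, and it is undecidable whether constantly many calls suffice. Both effects come from existential variables, such as the unnamed album above. Without them, any equivalent plan can be run with at most one call per step.

Section 2 discusses related work and Section 3 gives preliminaries. Section 4 states the problem and our results, and Section 5 presents the two constructions. The appendix contains the full proofs.

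## 2 Related Work

To our knowledge, the worst-case number of calls has not been studied for these views. The following lines of work are the closest.

**Equivalent Rewritings.** Rewriting with binding patterns goes back to [11], and is treated under general constraints in [4]. We use the model of [12]. A sequel [13] considers path views without constraints. These works search for plans. In our constructions a short plan is known, and we bound the cost of every way of answering the query.

**Saving Accesses.** Calì and Martinenghi [6] prune accesses that cannot contribute to an answer. Benedikt, Gottlob and Senellart [5] decide whether an access is relevant, given the answers seen so far. We share their adaptive point of view, but we count the calls of a whole run as a function of the database size.

**Scale Independence.** Fan, Geerts and Libkin [9] and Cao et al. [7] ask whether a query can be answered from a bounded amount of data, using cardinality constraints and indices. Bounded rewriting in the sense of [7] is decidable for conjunctive queries. We have no cardinality constraints, and we charge for calls, however large their answers are.

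**Result Bounds.** Amarilli and Benedikt [2] study services that return only some of the matching tuples. Our services return all of them, so a client may compare complete answers before it chooses a tuple. Our lower bounds have to withstand such comparisons. Like the blow-up arguments of [2], they duplicate elements of an instance.

**Distributed Computing.** Our results have analogues for locally checkable labelings. There, constant-time solvability is undecidable [10], and all rational exponents in $[0,1]$ occur [8]. The model is different, and we do not use these results.

## 3 Preliminaries

We recall the model of [12].

**Instances.** All relations are binary, and $r^-$ is the inverse of $r$. An *instance* is a set of facts, and its *size* is their number. For a word $w=r_1\cdots r_n$ of relations, $w(x_0,x_n)$ means that $r_1(x_0,x_1),\dots,r_n(x_{n-1},x_n)$ hold for some $x_1,\dots,x_{n-1}$, not necessarily distinct. We write $w^-$ for $r_n^-\cdots r_1^-$.

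**Inclusion Dependencies.** A *unary inclusion dependency* (UID) $r\leadsto s$ requires every element with an outgoing $r$-fact to have an outgoing $s$-fact. Either relation may be an inverse. When we list UIDs, we leave their consequences implicit.

**Functions.** A *path function* has a body $r_1(x_0,x_1),\dots,r_n(x_{n-1},x_n)$, which we identify with the word $r_1\cdots r_n$. Its input is $x_0$. Some of the other variables are *outputs*, and the rest are *existential*. The *answer* to a call $f(c)$ is the set of output tuples of all matches of the body with $x_0=c$.

**Execution Plans.** Queries are *atomic*, that is, of the form $q(x)\leftarrow r(a,x)$ for a constant $a$. A *plan* is a sequence of *steps*. Each step applies a function to a constant or to a variable of an earlier step, and may filter outputs by constants. The plan denotes the conjunction of the bodies of its steps, projected on one variable. It is *equivalent* if it agrees with $q$ on all instances that satisfy the UIDs.

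## 4 Problem Statement and Main Results

### 4.1 Clients

A *setting* consists of a finite set $\mathcal F$ of path functions, a finite set of UIDs, and an atomic query $q(x)\leftarrow r(a,x)$. An instance is *legal* if it is finite and satisfies the UIDs.

**Definition 4.1 (Client).** A *client* is a deterministic procedure that outputs $q(I)$ on every legal instance $I$, and accesses $I$ only through calls. The input of each call is $a$ or a constant from an earlier answer. The *cost* of the client is the largest number of calls that it makes on a legal instance of size at most $N$.

A client can perform any computation on the answers it has received. If an equivalent plan exists, there is a client of cost $O(N)$, since it is never necessary to repeat a call.

**Definition 4.2 (Call complexity).** A setting has *call complexity* $\Theta(g)$ if some client has cost $O(g)$ and every client has cost $\Omega(g)$. It is *bounded* if some client has cost $O(1)$.

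### 4.2 Result statements

We start with the case where plans and clients agree.

**Proposition 4.3.** *Suppose that no function has an existential variable. Then the setting is bounded iff it has an equivalent plan. An equivalent plan with $m$ steps yields a client of cost at most $m$.*

For such functions, the PTIME test for equivalent plans of [12] therefore decides boundedness. Our two main results show what changes with existential variables.

**Theorem 4.4.** *For all integers $1\le p\le d$, there is a setting with call complexity $\Theta(N^{p/d})$. Its UIDs are acyclic, and it has an equivalent plan with two steps.*

**Theorem 4.5.** *From a Turing machine $M$, one can compute a setting with cyclic UIDs, at most two outputs per function, and an equivalent plan with five steps, such that:*

- *if $M$ halts on the empty tape, the setting is bounded;*
- *otherwise, every client has cost $\Omega(N^{1/4})$.*

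**Corollary 4.6.** *Boundedness is undecidable for settings with these properties. Moreover, no computable function of the setting bounds the optimal cost of those that are bounded.*

## 5 Constructions

We now define the settings of the two theorems and explain informally why they work.

### 5.1 Defining a setting with exponent $p/d$

Picture a tree of depth $d$ with root $a$. Each inner vertex is joined by a fact to just one of its children, which we call *tight*. The other children merely share a hidden group with the tight child. One function lists the tree without showing which children are tight. The other functions reveal the query answer when they are called on a leaf whose branch has $p$ tight edges.

**Definition 5.1.** The relations are $r$ and $e_j,g_j$ for $1\le j\le d$. The UIDs are $r\leadsto e_1$, $\;e_j^-\leadsto g_j$ for $j\le d$, and $g_j\leadsto e_{j+1}$ for $j<d$. Let
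$$\lambda_j=e_j\,g_j\,g_j^-,\qquad \varphi_j=(\lambda_j\cdots\lambda_d)(\lambda_j\cdots\lambda_d)^-\lambda_j .$$
For each $S\subseteq\{1,\dots,d\}$ of size $p$, let $w_S=u_1\cdots u_d$, where $u_j=e_j$ if $j\in S$ and $u_j=\varphi_j$ otherwise. The functions are:

- $\mathit{list}$, with body $\lambda_1\cdots\lambda_d$ and an output at the end of each $\lambda_j$;
- $\mathit{test}_S$ for each $S$, with body $w_S^-\,r$ and its last two variables as outputs.

On a complete $B$-ary tree, a test succeeds for a fraction $B^{-p}$ of the choices of tight children. This gives the lower bound. The upper bound must also handle unbalanced instances in which vertices share descendants. The detour in $\varphi_j$ lets the client exploit such sharing, and it has no effect on a tree.

### 5.2 Defining the setting of a Turing machine

Here the UIDs guarantee a long path that leads to $a$. The client knows a few constants on such a path, which we call *marks*. It can call a function on one mark and choose a tuple whose second output is the next mark. The first output then lies on some path between the two marks.

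That path need not contain the constants that the client previously knew between them. So the new mark *overwrites* the old ones. We let the position of a mark encode a symbol, so that overwriting simulates a computation.

**The computation.** We use the standard simulation of a Turing machine by a cellular automaton with two neighbors. Assume that $M$ is deterministic, starts on cell 0, never visits negative cells, and makes at least one step. Assume also that it can halt only in one designated state, on a blank cell.

Let $\Delta$ be the set of cell contents, namely tape symbols and state–symbol pairs. It contains the blank $\sqcup$, the initial content $\rhd$ of cell 0, and the halting content $\omega$. Let $\delta:\Delta^3\to\Delta$ be the local update rule, which leaves a halted configuration unchanged. Put $\Gamma=\Delta\cup\Delta^2$. For $x,y,z\in\Delta$, let
$$\gamma(y,x)=(x,y),\qquad \gamma((y,z),(x,y))=\delta(x,y,z),\qquad \gamma((y,z),\sqcup)=\delta(\sqcup,y,z),$$
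and let $\gamma$ be $\sqcup$ on the rest of $\Gamma\times\Gamma$.

A *point* is a pair $(\ell,t)\in\mathbb N^2$ with $\ell\equiv 5t \pmod 8$. We call $\ell$ its *level* and $t$ its *row*. Each point has a symbol $\sigma(\ell,t)\in\Gamma$. Row 0 is given by $\sigma(0,0)=\rhd$ and $\sigma(\ell,0)=\sqcup$ for $\ell>0$. The other rows are given by
$$\sigma(\ell-3,\,t+1)=\gamma\big(\sigma(\ell,t),\,\sigma(\ell-8,t)\big)\qquad(\ell\ge3),$$
where the second argument is $\sqcup$ if $\ell<8$.

**Heights.** Number the words of length one or two over $\Gamma$ by $2,\dots,L-1$, and identify each word with its number. For $0\le o<L$, the *height* $[\ell,o]=\ell L+o$ has *level* $\ell$ and *offset* $o$. For heights $h\ge h'$, let $E(h,h')=e_h e_{h-1}\cdots e_{h'+1}$, with indices modulo $L$. We refer to the variables of this path by their heights $h,\dots,h'$.

**Definition 5.2.** The relations are $r,s,e_0,\dots,e_{L-1}$. The UIDs are $r\leadsto s^-$, $\;s\leadsto e_1^-$, and $e_i\leadsto e_{i+1}^-$ for all $i$ modulo $L$. The functions are the following, for all $\alpha,\beta\in\Gamma$.

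| Function | Body | Outputs |
|---|---|---|
| $\mathit{init}$ | $s^-$ | last variable |
| $\mathit{up}_0$ | $E([8,1],[0,0])^-$ | $[0,\rhd]$ and $[8,1]$ |
| $\mathit{up}_1$ | $E([8,1],[0,1])^-$ | $[0,\sqcup]$ and $[8,1]$ |
| $\mathit{read}_{\alpha\beta}$ | $E([8,\alpha],[0,\beta])$ | $[7,\alpha\beta]$ and $[0,\beta]$ |
| $\mathit{write}_{\alpha\beta}$ | $E([7,\alpha\beta],[0,0])$ | $[5,\gamma(\alpha,\beta)]$ and $[0,\beta]$ |
| $\mathit{wall}_{\ell,\alpha}$, $3\le\ell\le7$ | $E([\ell,\alpha],0)\,s$ | $[\ell-3,\gamma(\alpha,\sqcup)]$ and last variable |
| $\mathit{drop}_{\ell,\beta}$, $2\le\ell\le9$ | $E([\ell,\omega],[0,\beta])$ | $[\ell-1,\omega]$ and $[0,\beta]$ |
| $\mathit{end}_\ell$, $0\le\ell\le8$ | $E([\ell,\omega],0)\,s\,r$ | last two variables |

The functions *init* and *up* produce row 0. The functions *read*, *write* and *wall* compute the next row. Once $\omega$ appears, *drop* carries it towards $a$, and *end* returns the query answer.

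The following plan is equivalent for every $M$:
$$\mathit{init}(a,x_0),\ \mathit{up}_0(x_0,y_1,x_1),\ \mathit{up}_1(x_1,x_2,y_2),\ \mathit{read}_{\sqcup\omega}(x_2,y_3,x_3),\ \mathit{end}_0(x_3,a,x).$$
Indeed, it contains the atom $r(a,x)$. Conversely, given a fact $r(a,b)$, the UIDs provide a path $E(h,0)\,s$ into $a$ for every $h$. The plan matches along such a path, with $x_0,x_1,x_2,x_3$ at heights $0$, $[8,1]$, $[8,\sqcup]$, $[0,\omega]$.

This plan tries every value of $x_3$. We will show that a client can always avoid such a search only if $M$ halts.

## 6 Conclusion

We have studied the number of calls that a deterministic client needs to answer an atomic query on path views under UIDs. Without existential variables, an equivalent plan guarantees constant cost. With them, every rational exponent in $(0,1]$ occurs, and constant cost is undecidable. Our undecidability proof uses cyclic UIDs, and we leave the acyclic case open. We also do not know whether an unbounded setting can have a client of cost $N^{o(1)}$.

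## A Proof for Functions without Existential Variables (Proposition 4.3)

Let $T$ be the restricted chase [1] of a fact $r(a,b)$, where $b$ is fresh. It is a finitely branching tree. Removing $r(a,b)$ splits it into a part $T_a$ containing $a$ and a part $T_b$ containing $b$. Every other fact of $T$ is required, through a chain of UIDs, by the fact above it. This gives:

**(E)** If $K$ is a connected subtree of $T$ containing $r(a,b)$, and $I$ satisfies the UIDs, then every homomorphism $K\to I$ extends to $T$.

**From a plan to a client.** An equivalent plan has a match $\mu$ in $T$ with output $b$. Let step $j$ be the first step whose body is not mapped into $T_a$. For $i<j$, let $K_i\subseteq T_a$ be the subtree formed by $a$ and the images of the first $i$ bodies. The client builds homomorphisms $h_i:K_i\to I$ that fix $a$.

At step $i\le j$, with input $z$, it makes a single call, on $h_{i-1}(\mu(z))$. If $i<j$, it selects a tuple that is the image of the $\mu$-values of the outputs under some map $h_i$ extending $h_{i-1}$. As there are no existential variables, this $h_i$ is a homomorphism.

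If $b'\in q(I)$, then $h_{i-1}\cup\{b\mapsto b'\}$ extends to $T$ by (E), so such a tuple exists. If there is none, the client can therefore output $\emptyset$.

The body of step $j$ starts in $T_a$ and enters $T_b$. So one of its atoms $r(x_n,x_{n+1})$ is mapped to $r(a,b)$. The client outputs the values of $x_{n+1}$ in the matches with $x_n=a$. These belong to $q(I)$, and by (E) they include every $b'\in q(I)$.

**From a client to a plan.** Suppose first that some chain of calls on $T$, starting from $a$, returns an element of $T_b$. Take a shortest chain. Its last call has an atom $r(x_n,x_{n+1})$ mapped to $r(a,b)$. Filter $x_n$ by $a$ and output $x_{n+1}$. (If $n=0$, the chain is a single call on $a$ and needs no filter.) This plan contains $r(a,x)$ and matches in $T$, so it is equivalent by (E). It is also non-redundant in the sense of [12].

Suppose now that there is no such chain, and that a client has cost at most $k\ge1$. Let $n\ge1$ bound the lengths of the bodies. Keep the part of $T$ within distance $kn+1$ of $a$. Add a new element $z$, and the facts $s(x,z)$ for all relations $s$, including inverses, where $x$ is $z$ or is at distance $kn+1$. The result $I$ is legal.

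Let $I'$ extend $I$ by an element $b'$ with the same neighbors as $b$. It is legal too. On both instances, the matches of the first $k$ calls stay within distance $kn$ of $a$. Sending $b'$ to $b$ turns them into matches in $T$, so they stay in $T_a$. The client thus has the same run on $I$ and $I'$, although $q(I)\ne q(I')$. ∎

## B Proof for Rational Exponents (Theorem 4.4)

We use the setting of Definition 5.1. Given $r(a,b)$, the UIDs provide a path $e_1\cdots e_d$ from $a$, whose $j$-th edge also satisfies $\lambda_j$ and $\varphi_j$. Hence the plan $\mathit{list}(a,y_1,\dots,y_d),\ \mathit{test}_S(y_d,a,x)$ is equivalent, for any $S$.

### B.1 Lower Bound

Take the complete $B$-ary tree of depth $d$ with root $a$. Let $\tau$ choose a child of each inner vertex. For each inner vertex $v$ of depth $j-1$, create a new element $h_v$, the fact $e_j(v,\tau(v))$, and the facts $g_j(y,h_v)$ for all children $y$ of $v$. Call this instance $I_\tau$, and let $J_\tau=I_\tau\cup\{r(a,b)\}$. Both are legal and have at most $2dB^d+1$ facts.

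In both instances, $\lambda_j$ and $\varphi_j$ relate exactly the vertices of depth $j-1$ to their children. On $I_\tau$, the call $\mathit{list}(a)$ returns all branches, and every other answer is empty. So the run of a client on $I_\tau$ does not depend on $\tau$.

On $J_\tau$, only the tests can have different answers. The answer to $\mathit{test}_S(y)$ is nonempty iff $y$ is a leaf whose branch follows $\tau$ at all depths in $S$. For a uniformly random $\tau$, this has probability at most $B^{-p}$.

If the common run has fewer than $B^p$ calls, the union bound gives a $\tau$ for which it is also the run on $J_\tau$. This is impossible, as $q(I_\tau)\neq q(J_\tau)$. Hence every client has cost $\Omega(N^{p/d})$.

### B.2 Upper Bound

The client calls $\mathit{list}(a)$. If the answer is empty, so is $q(I)$. Otherwise, it builds a graph $G$ with layers $0,\dots,d$. Layer 0 is $\{a\}$, layer $j$ has a vertex for each value of the $j$-th output, and each tuple contributes a path from $a$. The *leaves* are the vertices of layer $d$. There are at most $N$ of them, since each has an outgoing $g_d$-fact.

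Let $D(v)\ne\emptyset$ be the set of leaves reachable from $v$. For a vertex $v$ of layer $j-1<d$, we have:

**(G1)** Some child $v'$ of $v$ is *tight*, meaning that $e_j(v,v')$ holds in $I$.

**(G2)** If $u$ is in the same layer as $v$, and $D(u)\cap D(v)\neq\emptyset$, then $\varphi_j(v,u')$ holds for each child $u'$ of $u$.

For (G1), $v$ has a child, so it has some fact $e_j(v,v')$. The UIDs give $\lambda_j(v,v')$ and a path $\lambda_{j+1}\cdots\lambda_d$ from $v'$. Hence $v'$ is a child of $v$ in $G$. For (G2), go down from $v$ to a common leaf, up to $u$, and down to $u'$.

A set $X$ of leaves *serves* $(v,i)$ if $I$ has a path from $v$ to $X$ made of one factor $e_j$ or $\varphi_j$ for each later layer $j$, in order, with exactly $i$ factors of the first kind. The next lemma finds such a set without knowing the tight children. It uses a packing argument of the kind familiar from sparse covers [3].

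**Lemma B.1.** *Let $v$ be in layer $d-n$, let $|D(v)|\le B^n$, and let $0\le i\le n$. From $G$ alone, one can compute a set of at most $n!\,B^i$ leaves that serves $(v,i)$.*

*Proof.* We use induction on $n$. If $i=n$, then $D(v)$ works by (G1). So assume $i<n$.

A descendant $u$ at depth $m$ below $v$ is *heavy* if $m=0$ or $|D(u)|>B^{n-m}$. Otherwise it is *light*. A *packing* is a set of vertices with pairwise disjoint sets $D(\cdot)$. A packing of heavy vertices of depth $m$ has at most $B^m$ members. Build $X$ as follows.

- For each $m<i$, take a maximal packing $Q_m$ among the heavy vertices of depth $m$ that have a light child. For each member, choose a light child $u'$ and add a set serving $(u',i-m)$. As $i-m\le n-m-1$, induction gives such a set of size at most $(n-1)!\,B^{i-m}$.
- Take a maximal packing $Q_i$ among all heavy vertices of depth $i$. Add one leaf below each member.

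Then $|X|\le(i\,(n-1)!+1)B^i\le n!\,B^i$. We show, for $m=i,i-1,\dots,0$, that $X$ serves $(u,i-m)$ for each heavy $u$ of depth $m$.

For $m=i$, maximality implies that $u$ shares a leaf with a member of $Q_i$. By (G2), we can go from $u$ to the leaf chosen for that member using only factors $\varphi_j$.

Let $m<i$. If $u$ has a light child, it shares a leaf with a member of $Q_m$. By (G2), one factor $\varphi_j$ leads from $u$ to the chosen child $u'$ of that member, and $X$ serves $(u',i-m)$. If $u$ has no light child, then a tight child $u'$ of $u$ is heavy. So $X$ serves $(u',i-m-1)$, and we prepend the factor $e_j$.

The case $m=0$ is the lemma. ∎

The client takes the least integer $B$ with $B^d\ge|D(a)|$, and computes a set $X$ serving $(a,p)$. It calls every $\mathit{test}_S$ on every $y\in X$, and outputs all $b$ such that $(a,b)$ is returned. Each such $b$ is in $q(I)$. Since $w_S(a,y)$ holds for some $S$ and some $y\in X$, one of the calls returns all of $q(I)$. The cost is at most $1+\binom dp d!\,B^p=O(N^{p/d})$. ∎

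## C Proofs of Undecidability (Theorem 4.5 and Corollary 4.6)

We use the setting of Definition 5.2.

**Lemma C.1.** *If $M$ halts after $n$ steps, then $\omega$ first occurs in row $2n$. If $M$ does not halt, $\omega$ never occurs.*

*Proof.* For a point $(\ell,t)$, the integer $i=(\ell-t)/4$ has the parity of $t$. By induction on $t$:

- for even $t$, $\sigma(\ell,t)$ is the content of cell $i/2$ after $t/2$ steps;
- for odd $t$, it is the pair of contents of cells $(i-1)/2$ and $(i+1)/2$ after $(t-1)/2$ steps.

When the recurrence is used with $\ell<8$, we have $i<2$. The missing cell is then negative, and so it is indeed blank. Finally, each cell $m\ge0$ after $n$ steps is represented, by the point $(8m+2n,2n)$. ∎

### C.1 If the Machine Halts

Let $\sigma(\ell^*,t^*)=\omega$. The client labels each constant it selects with a height. We say that $x$, labeled $h$, is *linked* to $y$, labeled $h'$, if $E(h,h')(x,y)$ holds. It is linked to $a$ if $(E(h,0)\,s)(x,a)$ holds. Links compose.

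The client selects a mark $m(\ell,t)$, labeled $[\ell,\sigma(\ell,t)]$, for each point with $t\le t^*$ and $\ell+3t\le\ell^*+3t^*$. It maintains the invariant that *each mark is linked to $a$ and to all lower marks of its row*.

**Row 0.** If $\mathit{init}(a)$ is empty, so is $q(I)$. Otherwise, pick $z_0$ in it. Pick a tuple $(m(0,0),z_1)$ in $\mathit{up}_0(z_0)$, and then tuples $(m(8j,0),z_{j+1})$ in $\mathit{up}_1(z_j)$ for $j\ge1$. The UIDs make these answers nonempty, and the invariant holds.

**From row $t$ to row $t+1$.** Consider each mark $c=m(\ell,t)$ with $\ell\ge3$, and let $\alpha$ be its symbol.

- If $\ell\le7$, pick a tuple $(y,a)$ in $\mathit{wall}_{\ell,\alpha}(c)$. It exists because $c$ is linked to $a$.
- If $\ell\ge8$, let $z=m(\ell-8,t)$ have symbol $\beta$. Pick a tuple $(x,z)$ in $\mathit{read}_{\alpha\beta}(c)$, which exists because $c$ is linked to $z$. Then pick a tuple $(y,z)$ in $\mathit{write}_{\alpha\beta}(x)$, which exists because $x$ is linked to $z$ and $z$ to $a$.

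Set $m(\ell-3,t+1)=y$. In both cases, $c$ is linked to $y$ and $y$ to $a$. In the second case, $y$ is linked to $z$, and $z$ is linked to the next lower new mark if there is one. So the invariant is preserved.

**Returning to $a$.** The client keeps a constant $x$, labeled $[\ell,\omega]$, that is linked to $a$ and to all marks of row $t^*$ of level at most $\ell-2$. Initially $x=m(\ell^*,t^*)$.

While $\ell\ge9$, row $t^*$ has a unique mark $z$ with level $\ell'$ between $\ell-9$ and $\ell-2$. Let $\beta$ be its symbol. The client picks $(x',z)$ in $\mathit{drop}_{\ell-\ell',\beta}(x)$ and continues with $x'$, labeled $[\ell-1,\omega]$.

Once $\ell\le8$, the answer to $\mathit{end}_\ell(x)$ contains $(a,b)$ exactly for the $b\in q(I)$. The number of calls is bounded in terms of $M$ alone. ∎

### C.2 A Hard Instance

The remaining subsections prove the following lemma.

**Lemma C.2.** *Let $k\ge1$, and suppose that $\omega$ does not occur in rows $0,\dots,k$. Then every client makes more than $k$ calls on some legal instance of size $O(k^4)$. The constant depends only on $M$.*

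We build an instance in which each constant that could take the client outside the simulation is hidden among $k$ harmless ones.

**Wires.** The *nodes* of the instance have heights. An *edge* from a node $x$ of height $h$ to a node $y$ of height $h-1$ is the fact $e_h(x,y)$. Reachability always follows edges downwards.

Let $X$ be a set of nodes of height $h$. A *wire from $X$ down to $h'$* is a path of fresh nodes of heights $h-1,\dots,h'$, with an edge from each node of $X$ to its top node. There are three kinds:

- a wire *to a set $Y$* has edges from its bottom node to all nodes of $Y$;
- a wire *to $a$* goes down to height 0, and has the fact $s(x,a)$ for its bottom node $x$;
- a *dead* wire just stops.

To give a wire *width $n$* at some height, we replace its node of that height by $n$ *twins* with the same neighbors.

**The skeleton.** For each point $u=(\ell,t)$ with $\ell\le8k+8$ and $t\le k+3$, create:

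- a set $C(u)$ of *copies* of height $h(u)=[\ell,\sigma(u)]$, of which $k$ are *ordinary* and one is *special*;
- if $t\le k+2$, a *forward wire* from $C(u)$ to $C(\ell-3,t+1)$, or to $a$ if $\ell<3$;
- if $\ell,t\ge2$, a *backward wire* from the special copy alone to $C(\ell-2,t-2)$.

Give the forward wire of $(8j,0)$ width $k$ at height $[8j,1]$ if $j\ge1$, and at height 0 if $j=0$. Call this set of twins $G_j$.

**The dead wires.** The *rank* of a point $(\ell,t)$ is $\max(t,\lceil\ell/8\rceil)$. A *reader* is a point of rank at most $k$ and level at least 8. For a reader $u=(\ell,t)$, we always write $v=(\ell-3,t+1)$ and $w=(\ell-8,t)$. We process the readers by increasing level, in three steps each.

1. Add a dead wire from $C(v)$ down to $[\ell-8,0]$, with width $k$ at $h(w)$. At this moment, all ordinary copies of $v$ have the same outgoing edges, and the special copy $y^*$ has these edges too. Let $A(u)$ be the set of nodes of height $h(w)$ reachable from the ordinary copies. Let $P_{y^*}$ be the set of other nodes of that height reachable from $y^*$.
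2. If $P_{y^*}\ne\emptyset$, add for each ordinary copy $y$ of $v$ a dead wire from $\{y\}$ down to $[\ell-8,0]$, with width $|P_{y^*}|$ at $h(w)$. Let $P_y$ be its set of twins.
3. For each $\beta\in\Gamma\setminus\{\sigma(w)\}$, let $R(u,\beta)$ be the set of nodes of height $[\ell-8,\beta]$ reachable from the forward wire of $u$. It is nonempty by step 1. Add $k$ dead wires from $C(u)$ down to $[\ell-8,\beta]$, each with width $|R(u,\beta)|$ at that height.

We let $P_y=\emptyset$ for each copy $y$ for which it has not been defined.

**Closing the instance.** All copies of a point have the same incoming edges. A copy of $(\ell,t)$ with $\ell\le8k+5$ has one, from the forward wire of $(\ell+3,t-1)$ if $t\ge1$, and from the backward wire of $(\ell+2,2)$ if $t=0$.

Add a cycle $e_i(z_i,z_{i-1})$ on new elements $z_i$, with $i$ modulo $L$. For each copy $c$ of height $h$ without an incoming edge, add $e_{h+1}(z_{h+1},c)$. Finally, add $r(a,b)$ for a new element $b$.

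Call the result $I$. Every node has an incoming edge, and $a$ has an incoming $s$-fact. So both $I$ and $I\setminus\{r(a,b)\}$ are legal.

For a reader $u=(\ell,t)$, let $Z(u)$ be the set of nodes of level $\ell-8$ reachable in $I$ from an ordinary copy of $u$.

**Lemma C.3.** *The following hold.*

1. *The sets $Z(u)$ are pairwise disjoint.*
2. *The copies in $Z(u)$ are those of $w$, and they all belong to $A(u)$.*
3. *No path into $Z(u)$ uses a wire added after $u$ was processed.*
4. *Every node of height $h(w)$ reachable from the forward wire of $u$ has a path down to height $[\ell-8,0]$.*

*Proof.* Say that a point *owns* its copies and the wires that start from them. Consider a path from an ordinary copy of $u$ into $Z(u)$. It cannot begin with a backward wire. So it visits only copies of points $u+i(-3,1)+j(-2,-2)$ with $3i+2j\le8$, where $i\ge1$ or $i=j=0$. The possibilities are:

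| $(i,j)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(1,2)$ | $(2,1)$ |
|---|---|---|---|---|---|---|
| levels below $u$ | 0 | 3 | 5 | 6 | 7 | 8 |

The last point visited owns the end node of the path. The level of the end node determines $\ell$. As the six numbers are distinct, the level of its owner then determines $(i,j)$, and hence $u$. This proves (1).

The only listed point of level $\ell-8$ is $w$. Every copy of $v$ reaches all of $C(w)$ through the special copy of $(\ell-6,t+2)$. This proves (2).

A later wire is dead, and is made for a reader $u'\ne u$ of level at least $\ell$. Its nodes of level $\ell-8$, if any, lie in $Z(u')$. So (3) follows from (1).

For (4), all listed points have row at most $k+2$, so they have forward wires. A dead wire reachable from the forward wire of $u$ comes from steps 1–2 for $u$, or from a reader of level less than $\ell$. In both cases it goes down to $[\ell-8,0]$ or further. ∎

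**Size.** The twins made for a reader $u$ lie in $Z(u)$. By Lemma C.3(1–2) and the construction, $P_{y^*}$ and $R(u,\beta)$ contain neither twins nor copies. So they have at most one node on each wire owned by the six listed points. Each point owns $O(k)$ wires, so all widths are $O(k)$. Thus each of the $O(k^2)$ points accounts for $O(k^2)$ facts, and $I$ has size $O(k^4)$.

### C.3 What the Client Sees

For a reader $u$ with symbol $\alpha$, let $x(u,\beta)$ be the node of height $[\ell-1,\alpha\beta]$ on its forward wire. The following constants are *safe*, and each has a rank:

- $a$, with rank 0, and the nodes of $G_j$ for $j\le k$, with rank $j$;
- the ordinary copies of each point of rank at most $k$, with the rank of that point;
- $x(u,\sigma(w))$ for each reader $u$, with the rank of $u$;
- the *mute* nodes, with rank 0. For each reader $u$, these are the twins of steps 1 and 2, and the nodes of its step-3 wires whose height is $[\ell-1,\alpha\beta]$ or $[\ell-8,\beta]$ for some $\beta\in\Gamma$.

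**Lemma C.4.** *The nonempty answers to calls on safe constants of rank less than $k$ are the following. All answers to calls on these constants are the same in $I$ and in $I\setminus\{r(a,b)\}$.*

- **(A)** *The answer to $\mathit{init}(a)$ is a set $W_0$. For $g\in G_j$, the answer to $\mathit{up}_{\min(j,1)}(g)$ is $C(8j,0)\times W_{j+1}$. Each $W_j$ is a set of nodes of equal height that contains $G_j$.*
- **(B)** *For an ordinary copy $c$ of $(\ell,t)$ with symbol $\alpha$ and $3\le\ell\le7$, the answer to $\mathit{wall}_{\ell,\alpha}(c)$ is $C(\ell-3,t+1)\times\{a\}$.*
- **(C)** *For a reader $u$ with symbol $\alpha$, and $\beta=\sigma(w)$, the answer to $\mathit{write}_{\alpha\beta}(x(u,\beta))$ is $\bigcup_{y\in C(v)}\{y\}\times(A(u)\cup P_y)$.*
- **(D)** *For an ordinary copy $c$ of a reader $u$ with symbol $\alpha$, and any $\beta$, the answer to $\mathit{read}_{\alpha\beta}(c)$ is a union of node-disjoint stars $\{x\}\times Y$, and does not depend on $c$. Each step-3 wire of $u$ that reaches $[\ell-8,\beta]$ gives a star of mute nodes. The one remaining star has center $x(u,\beta)$. Its set $Y$ is $A(u)\cup\bigcup_{y\in C(v)}P_y$ if $\beta=\sigma(w)$, and $R(u,\beta)$ otherwise.*

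*Proof.* Only *init* matches at $a$. Any other function matches at a node only if the node has the offset of the function's input. Also, $s$-facts start only at height 0, and there are no negative heights.

For (A), going up from $g$ we stay on a forward wire until we reach $C(8j,0)$. These copies have the same incoming edges, so the answer is a product. The nodes of $G_{j+1}$ reach $C(8j,0)$ through $(8j+5,1)$ and $(8j+2,2)$. These calls stay at levels at most $8k$, so they do not meet the cycle.

For (B), a path from $c$ to $a$ must start on the forward wire. Every copy of $(\ell-3,t+1)$ reaches $a$ by at most two forward wires.

For (C), the first outputs are the copies of $v$. By Lemma C.3(3), a copy $y$ reaches exactly $A(u)\cup P_y$ at height $h(w)$. By Lemma C.3(4), all these paths extend to matches of the body.

For (D), the wires that leave $c$ are the forward wire, the step-3 wires of $u$, and possibly wires of steps 1–2 for the reader $(\ell+3,t-1)$. The last ones stop at level $\ell-5$ and give no match. The others give the stated stars, by Lemma C.3(3).

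Safe copies do not have offset $\omega$, so *drop* and *end* do not match at them.

It remains to check that calls on mute nodes return nothing. At a mute node of height $[\ell-1,\alpha\beta]$, only $\mathit{write}_{\alpha\beta}$ could match. It needs a path down to $[\ell-8,0]$, and step-3 wires stop above that height. Any other mute node has its offset in $\Gamma$, and lies on a dead wire that ends in the same level. But *read* and *drop* descend at least two levels, while *wall* and *end* need an $s$-fact.

Only *end* mentions $r$, and it has no match at any of these constants. This proves the claim about $I\setminus\{r(a,b)\}$. ∎

Each unsafe node in these answers belongs to one of the following *secret blocks*. Each secret block comes with $k$ pairwise disjoint *decoy blocks*, which consist of safe nodes.

| Type | Secret block | Decoy blocks |
|---|---|---|
| 1 | $\{x\}$, for $x\in W_j\setminus G_j$ | $\{g\}$, for $g\in G_j$ |
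| 2 | $\{y^*\}\cup P_{y^*}$, for the special copy $y^*$ of a point of rank at most $k$ | $\{y\}\cup P_y$, for the ordinary copies $y$ of that point |
| 3 | $\{z\}$, for $z\in A(u)$ neither a copy nor a step-1 twin | $\{z'\}$, for the step-1 twins $z'$ of $u$ |
| 4 | $\{x(u,\beta)\}\cup R(u,\beta)$, for $\beta\ne\sigma(w)$ | the stars, in the same answer, of the $k$ wires made for $(u,\beta)$ |

Secret blocks contain no safe node. This is clear for type 1, for $y^*$, and for $x(u,\beta)$. Each remaining node lies in some $Z(u)$, is not a copy, and is reachable from the forward wire of $u$. By Lemma C.3(1), the only safe nodes of this kind are the twins of steps 1–2 for $u$. These are in no secret block.

A *swap* exchanges a secret block with one of its decoy blocks by a height-preserving bijection, and fixes all other constants. The widths were chosen so that such bijections exist.

**Lemma C.5.** *Every swap maps each answer of Lemma C.4 onto itself.*

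*Proof.* We first record where nodes can occur in these answers.

- A node of offset 0 or 1 occurs only as a member of one $W_j$.
- A node whose offset is a two-letter word occurs only as the center of one star.
- A node with offset in $\Gamma$ that is not a copy occurs only as a second output in (C) or (D). By Lemma C.3(1), it does so for a single pair $(u,\beta)$.
- A copy occurs as a first output in at most one of the sets (A), (B), (C), together with all copies of its point. By Lemma C.3(2), it occurs as a second output only in a set $A(u)$ that contains all these copies.

A swap of type 1 thus permutes $W_j$, and a swap of type 3 permutes $A(u)$. A swap of type 4 exchanges two stars of the same answer.

A swap of type 2 preserves the products (A) and (B), and every set $A(u)$. In (C), it exchanges $\{y^*\}\times(A(u)\cup P_{y^*})$ with $\{y\}\times(A(u)\cup P_y)$. In (D), it preserves the union of the sets $P_y$. ∎

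### C.4 The Adversary

*Proof of Lemma C.2.* Suppose that a client makes at most $k$ calls on each legal instance of size at most $|I|$. We show the following by induction on $j\le k$. There is a permutation $\rho$ of the constants, fixing $a$ and $b$, such that for each $i\le j$, the $i$-th call on $\rho(I)$, if it exists, has input $\rho(c_i)$ for a safe $c_i$ of rank less than $i$.

For $j=0$, take the identity. Assume the claim for some $j<k$, and let the next call, if there is one, have input $\rho(c)$. Then $c$ is $a$, or it occurs in the answer to a call on some $c_i$ in $I$.

By inspection of Lemma C.4, the safe nodes of that answer have rank at most one more than $c_i$, and hence at most $j$. The same holds for the decoys of its unsafe nodes. So if $c$ is safe, we keep $\rho$.

Otherwise, $c$ lies in a secret block. Since $j<k$, one of its $k$ disjoint decoy blocks avoids $c_1,\dots,c_j$. Let $\pi$ be a swap with that block. It fixes $a$, $b$ and all $c_i$, and it preserves their answers by Lemma C.5. The client therefore makes the same first $j$ calls on $\rho\pi(I)$ as on $\rho(I)$, and receives the same answers. Its next input is still $\rho(c)=\rho\pi(\pi(c))$, and $\pi(c)$ is safe of rank at most $j$. Replacing $\rho$ by $\rho\pi$ completes the induction.

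For $j=k$, the claim covers the whole run on $\rho(I)$. By Lemma C.4, the run on $\rho(I)\setminus\{r(a,b)\}$ is identical. But the query has answer $\{b\}$ on the first instance and $\emptyset$ on the second, a contradiction. ∎

*Proof of Theorem 4.5.* The setting and its plan are given in Section 5.2. If $M$ halts, the setting is bounded by Appendix C.1. Otherwise, Lemma C.1 shows that Lemma C.2 applies for every $k$. So every client has cost $\Omega(N^{1/4})$. ∎

*Proof of Corollary 4.6.* Undecidability follows from Theorem 4.5. If $M$ halts after $n$ steps, apply Lemmas C.1 and C.2 with $k=2n-1$. They show that every client makes at least $2n$ calls on some legal instance. A computable bound on the optimal cost would thus bound the halting time of $M$, and decide the halting problem. ∎
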